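\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K_\infty}
\newcommand{\dd}{\mathbf d}
\newcommand{\pp}{\mathbf p}
\newcommand{\eps}{\varepsilon}
\newcommand{\inte}{\operatorname{int}}

\begin{document}

\title[Classical feedbacks with regulated cost]{From Lie-bracket-based sampling to classical feedbacks with regulated cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a driftless control system with $m$ inputs, a closed target with compact boundary, and a nonnegative running cost. Fusco, Motta and Rampazzo proved that degree-$k$ sample stabilizability with regulated cost yields open-loop controls which approach the target at a cost bounded by a function $W$ of the initial state. We show that these controls can be replaced by one time-independent feedback, which uses neither Lie brackets nor sampling. Under the original hypotheses there is a bang-bang stabilizing feedback all of whose Carath\'eodory solutions pay at most $9mW$. If the vector fields are smooth and bracket generating outside the target, then for every $\theta>0$ there is a relaxed stabilizing feedback with the global bound $(1+\theta)W$. It is smooth outside a closed set of Hausdorff dimension at most $n-1$, which no solution meets at a positive time. Nothing is assumed about singular trajectories or about the zeros of the running cost. An example shows that, without the rank condition, the cost alone can rule out such a feedback.
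\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Asymptotic stabilizability, regulated cost, discontinuous feedback, nearly optimal synthesis, Lie brackets.

\noindent\textbf{AMS subject classification.} 93B05, 93B52, 93D20, 49N35.

\section{Introduction}

Let us first recall the problem. One is given the driftless system
\begin{equation}\label{sys}
\dot y=\sum_{i=1}^m f_i(y)\,\alpha^i,\qquad y\in\R^n,\quad \alpha\in A:=\{\pm e_1,\dots,\pm e_m\},
\end{equation}
a closed target $\T$ with compact boundary, and a cost $\int l(y,\alpha)\,dt$ with $l\ge0$. The system is \emph{asymptotically controllable with regulated cost} if every state $x$ can be driven towards $\T$, in a uniform way, at a cost not exceeding $W(x)$, where $W$ is continuous and vanishes on $\partial\T$ \cite{MR}.

The closed-loop analogue depends on the notion of solution, since stabilizing feedbacks may have to be discontinuous \cite{Br}. Lai and Motta \cite{LM} use the sample-and-hold solutions of \cite{CLSS}. Fusco, Motta and Rampazzo \cite{FMR,FMR2} let the feedback select, at each sampling time, a Lie bracket of length at most $k$, which is then approximated by a switching control. The main theorem of \cite{FMR} is the implication
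\begin{equation}\label{old}
\boxed{\text{degree-$k$ sample stab., regulated cost}}\ \Longrightarrow\ \boxed{\text{as. contr., cost}\le W}.
\end{equation}
Its proof joins infinitely many sampling trajectories, with sampling rates that change along the way. The outcome is a separate open-loop control for each initial state.

Our main result, Theorem \ref{main}, replaces the right-hand side of \eqref{old} with the existence of a single static feedback, with solutions in the sense of Carath\'eodory, and keeps track of $W$. It has two parts.
\begin{enumerate}
\item \emph{Bang-bang feedbacks.} Under the hypotheses of \cite{FMR}, there is an $A$-valued stabilizing feedback all of whose solutions have cost at most $9mW$. We do not claim that this constant is optimal. The same feedback is a sample stabilizer with regulated cost, so \eqref{old} can be reversed.
\item \emph{Smooth repulsive feedbacks.} Suppose also that $f_1,\dots,f_m$ are smooth and bracket generating outside $\T$. Then, for every $\theta>0$, there is a relaxed stabilizing feedback with cost at most $(1+\theta)W$ from every initial state. It is smooth outside a closed set of dimension at most $n-1$, and no solution meets this set at a positive time.
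\end{enumerate}
Part (2) is the principal one. For instance, if the fields are smooth, bounded and bracket generating on $\R^n$, it gives a smooth repulsive feedback that reaches $\T$ within $1+\theta$ times the minimum time (Corollary \ref{opt}). Regulating the cost is a problem distinct from stabilization: in Example \ref{ex}, where the rank condition fails, there are both a smooth stabilizing feedback and open-loop controls of zero cost, yet no smooth repulsive feedback regulates the cost.

Let us compare these statements with earlier work. Lai and Motta \cite{LM23} proved that controllability with regulated cost is equivalent to the existence of a continuous Minimum Restraint Function. The feedback constructions in \cite{LM,FMR2} start from a semiconcave one and concern sampling solutions. Patchy feedbacks were introduced by Ancona and Bressan \cite{AB99}. Nearly optimal ones were built in \cite{AB07,BP}, for positive running costs and on compact sets; their solutions do cross the discontinuities. Smooth repulsive feedbacks are due to Rifford \cite{R06,R06b}. Rifford and Tr\'elat \cite{RT} obtained them for a point target, when some metric has no singular minimizers, and in the three-dimensional Martinet case. There the metric is an auxiliary object, and no prescribed cost is regulated. Prieur and Tr\'elat \cite{PT} built quasi time-optimal hybrid feedbacks, again in the absence of singular minimizers.

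In our setting the cost is prescribed, so singular minimizers cannot be avoided by choosing a metric. Moreover $l$ may vanish, the target may be very irregular, and the rank condition may fail on it. We therefore do not use an optimal synthesis for $l$. We build a very dense network of thin invariant tubes, along which the cost bound is almost respected. A generic auxiliary problem is used only to join the remaining points to this network, at a negligible cost.

Several ingredients are borrowed. Ordered patches come from \cite{AB99}, and the addition of a small positive term to $l$ from \cite{LM23}. Trees of funnels appear in \cite{Ted}. Generic nonsingular controls go back to Sontag \cite{So} and Coron \cite{Co}; see \cite{CJT} for related transversality arguments. The use of Gramians on shrinking intervals is in the spirit of \cite{Ko}. The treatment of the cut locus follows the scheme of \cite{RT}.

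Section \ref{sec2} contains the definitions. In Section \ref{sec3} we state the main result and prove its first part, and in Section \ref{sec4} we prove the second. Section \ref{sec5} compares the notions of stabilizability.

\subsection{Notation and preliminaries}
We put $\Omega:=\R^n\setminus\T$, $\dd(x):=\operatorname{dist}(x,\T)$ and $F(x)u:=\sum_iu_if_i(x)$. Smooth means $C^\infty$. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$, and $s^\pm:=\max\{\pm s,0\}$. The class $\K$ consists of the increasing homeomorphisms of $[0,+\infty[$. A continuous function on $\overline\Omega$ is \emph{positive definite} if it is positive on $\Omega$ and zero on $\partial\Omega$, and \emph{proper} if its sublevel sets are compact.

An \emph{arc} is a pair $(y,u)$ on a compact interval, where $u$ is bounded, measurable and $\R^m$-valued, and $y$ is an $\Omega$-valued solution of $\dot y=F(y)u$. It is \emph{bang-bang} if $u$ is piecewise constant with values in $A$. A \emph{ray} is a pair on an interval $[0,S[$, $S\le+\infty$, whose restrictions to compact intervals are arcs and such that $\dd(y(t))\to0$ as $t\to S$. Arcs can be run backwards, because there is no drift.

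We use Filippov's existence theorem, the relaxation theorem and the Pontryagin maximum principle in their standard forms \cite{AS}. We also use the following two results.
\begin{itemize}
\item \emph{Chow's theorem} \cite{AS}. If the $f_i$ are smooth and bracket generating near $x\in\Omega$, the endpoints of the bang-bang arcs from $x$ of duration less than $\tau$ form a neighborhood of $x$, for every $\tau>0$.
\item \emph{The Sard--Federer theorem} \cite[3.4.3]{Fe}. The set of critical values of a smooth map between $n$-manifolds has Hausdorff dimension at most $n-1$.
\end{itemize}

\section{Controllability and stabilizability with regulated cost}\label{sec2}

\subsection{Hypotheses and open-loop notions}
Fix an integer $k\ge1$. The first two hypotheses below are those of \cite{FMR}. The third is used only where it is mentioned.
\begin{itemize}
\item[\bf(H1)] $A=\{\pm e_1,\dots,\pm e_m\}$, and $\T\ne\emptyset,\R^n$ is closed with compact boundary.
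\item[\bf(H2)] Each $l(\cdot,a):\R^n\to[0,+\infty[$ is locally Lipschitz. Each $f_i$ is of class $C^{k-1}$ on $\R^n$, with locally Lipschitz derivatives of order $k-1$.
\item[\bf(H3)] The $f_i$ are smooth on $\Omega$, and their iterated Lie brackets (including the $f_i$ themselves) span $\R^n$ at every point of $\Omega$.
\end{itemize}
By (H1), the sets $\{x\in\overline\Omega:\dd(x)\le R\}$ are compact. The letter $W$ always denotes a continuous, proper, positive definite function.

\begin{definition}[Practical controllability]\label{pc}
System \eqref{sys} is \emph{practically controllable with $W$-regulated cost} if there is $\Gamma\in\K$ with the following property. For all $x\in\Omega$ and $r>0$, some arc from $x$ with $A$-valued control stays in $\{\dd\le\Gamma(\dd(x))\}$, ends in $\{\dd\le r\}$, and has cost at most $W(x)$.
\end{definition}

\emph{Global asymptotic controllability (GAC) with $W$-regulated cost} \cite[Def.~2.11]{FMR} asks for more. Besides obeying an overshoot bound and the cost bound, the trajectory must tend to $\T$, and it must stay in $\{\dd\le r\}$ after a time depending only on $r$ and on a bound for $\dd(x)$. It implies Definition \ref{pc}, with the same $W$.

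\subsection{Degree-$k$ sample stabilizability}
A \emph{degree-$k$ feedback generator} assigns to each $x\in\Omega$ a signed iterated bracket of $f_1,\dots,f_m$ of length at most $k$. Given a partition $\{s_j\}$ of $[0,+\infty[$, the sampling trajectory uses on $[s_{j-1},s_j]$ a bang-bang control that approximates the bracket selected at $y(s_{j-1})$. It is stopped if it reaches $\T$. It is \emph{$(\delta_1,\dots,\delta_k)$-scaled} if $\frac{k-1}k\delta_h\le s_j-s_{j-1}\le\delta_h$, where $h$ is the length of that bracket. See \cite[Sec.~2]{FMR} for the controls. We only need to know that a bracket of length one corresponds to a constant control. Thus every map $\Omega\to A$ is a generator.

\begin{definition}[{\cite[Defs.~2.9, 2.10]{FMR}}]\label{samp}
Let $U$ be continuous, proper and positive definite. A generator \emph{degree-$k$ $U$-sample stabilizes \eqref{sys} with regulated cost} if, for all $0<r<R$, there is $\mathfrak d\in\,]0,+\infty[^k$ such that every $\mathfrak d$-scaled sampling trajectory from a point $x$ with $\dd(x)\le R$ exists until it reaches $\T$, if ever, and satisfies:
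\begin{itemize}
\item[(i)] $\dd(y(t))\le\Gamma(R)$ for all $t$;
\item[(ii)] $\mathbf t:=\inf\{t:U(y(t))\le\varphi(r)\}\le\mathbf T(R,r)$;
\item[(iii)] if $U(y(\tau))\le\varphi(r)$, then $\dd(y(t))\le r$ for all $t\ge\tau$;
\item[(iv)] the cost on $[0,\mathbf t]$ is at most $\Lambda(R)\,\Psi(U(x),U(y(\mathbf t)))$.
\end{itemize}
Here $\Gamma,\varphi\in\K$, and $\mathbf T$ increases in $R$ and decreases in $r$. The function $\Lambda>0$ is continuous and nondecreasing, with $\Lambda\equiv1$ if $k=1$. The function $\Psi\ge0$ is continuous, increasing and unbounded in its first variable, and strictly decreasing in the second. Finally, $\sum_{i\ge0}\Psi(u_i,u_{i+1})<+\infty$ for some sequence $(u_i)_{i\in\Z}$ strictly decreasing from $+\infty$ to $0$.
\end{definition}

\begin{theorem}[{\cite[Thm.~3.1(ii)]{FMR}}]\label{fmr}
Assume {\rm(H1), (H2)}. If a generator as in Definition \ref{samp} exists, then \eqref{sys} is GAC with $W$-regulated cost, where
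\begin{equation}\label{W}
W=\Lambda(\varphi^{-1}(U))\,\Phi(U),
\end{equation}
and $\Phi\in\K$ satisfies $\Phi(u)\ge\Psi(u,u_{i+1})+\sum_{j>i}\Psi(u_j,u_{j+1})$ for $u\in\,]u_{i+1},u_i]$.
\end{theorem}

\subsection{Classical feedbacks}
A \emph{relaxed feedback} is a Borel map $\mu=(\mu_a)_{a\in A}$ from $\Omega$ to the probability vectors on $A$. Feedbacks with values in $A$ are a special case. A \emph{solution} is a locally absolutely continuous curve in $\Omega$ with
\[
\dot y=\sum_{a\in A}\mu_a(y)F(y)a\quad\text{a.e.},
\]
and its \emph{cost} is $\int\sum_a\mu_a(y)\,l(y,a)\,dt$.

\begin{definition}[Stabilization with regulated cost]\label{stab}
The feedback $\mu$ \emph{stabilizes \eqref{sys} with $W$-regulated cost} if a solution starts from every $x\in\Omega$, and there are $\Gamma\in\K$ and a function $\mathbf T$ such that \emph{every} maximal solution $y:[0,S[\,\to\Omega$ from $x$ satisfies:
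\begin{itemize}
\item[(i)] $\dd(y(t))\le\Gamma(\dd(x))$ for all $t$, and $\dd(y(t))\to0$ as $t\to S$;
\item[(ii)] $\dd(y(t))\le r$ whenever $\dd(x)\le R$ and $\mathbf T(R,r)\le t<S$;
\item[(iii)] the cost of $y$ is at most $W(x)$.
\end{itemize}
Following \cite{RT}, we call $\mu$ \emph{smooth repulsive} if there is a relatively closed set $\Sigma\subset\Omega$, of Hausdorff dimension at most $n-1$, such that $\mu$ is smooth on $\Omega\setminus\Sigma$ and every solution satisfies $y(t)\notin\Sigma$ for all $t>0$.
\end{definition}

Suppose that solutions start from every point. A bounded maximal solution with $S<+\infty$ has a limit at $S$. This limit cannot lie in $\Omega$, so $\dd(y(t))\to0$. Hence the second half of (i) follows from the first half and (ii).

\section{Main result}\label{sec3}

\begin{theorem}\label{main}
Assume {\rm(H1), (H2)}. Let \eqref{sys} be degree-$k$ sample stabilizable with regulated cost, and let $W$ be given by \eqref{W}. More generally, let \eqref{sys} be practically controllable with $W$-regulated cost, for any $W$. Then the following statements hold.
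\begin{itemize}
\item[\rm(i)] Some feedback $\mathbf a:\Omega\to A$ stabilizes \eqref{sys} with $9mW$-regulated cost, and switches finitely many times on each compact piece of a solution. The same $\mathbf a$ degree-$k$ $W$-sample stabilizes \eqref{sys} with regulated cost.
\item[\rm(ii)] If {\rm(H3)} also holds, then for every $\theta>0$ some smooth repulsive relaxed feedback stabilizes \eqref{sys} with $(1+\theta)W$-regulated cost.
\end{itemize}
\end{theorem}

By Theorem \ref{fmr}, it suffices to assume practical controllability, and we do so until the end of Section \ref{sec4}. Choose $\bar\Gamma\in\K$ such that $\Gamma(\dd(x))<\bar\Gamma(W(x))$ on $\Omega$. For $\theta\in\,]0,1/2]$ and $i\in\Z$, set
\[
K_i:=\{2^{i-1}\le W\le2^i\},\qquad O_i:=\{x\in\Omega: W(x)>\theta2^{i-3},\ \dd(x)<\bar\Gamma(2^i)\}.
\]
The sets $K_i$ are compact and cover $\Omega$. The open sets $O_i$ form a locally finite family in $\Omega$.

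\begin{lemma}\label{finite}
For each $i$ there is $T_i>0$ such that every $x\in K_i$ is the initial point of a bang-bang arc in $O_i$ that has duration at most $T_i$, has cost less than $(1+\theta)W(x)$, and ends in $\{W<\theta2^{i-1}\}$.
\end{lemma}

\begin{proof}
Take an arc as in Definition \ref{pc}, with $r$ small, and stop it when $W$ first equals $\theta2^{i-2}$. The required inequalities are strict. They persist when the control is replaced by a piecewise constant one close in $L^1$, and then for nearby initial points. By compactness, finitely many controls suffice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(i)}]
We take $\theta=1/100$.

\smallskip\noindent\emph{Step 1 (patches).} Fix $i$ with $K_i\ne\emptyset$. Choose $\eps_i\in\,]0,1]$ so that $\int(l+\eps_i)\,dt<(1+2\theta)2^i$ along the arcs of Lemma \ref{finite}. Let $\phi_a^s$ be the flow of $Fa/(l(\cdot,a)+\eps_i)$. Its \emph{flow time} $s$ is the integral of $l+\eps_i$ along the corresponding arc.

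Make the flow times of the pieces of each arc rational, and use the compactness of $K_i$ again. This gives a number $h_i>0$ such that every $x\in K_i$ has a chain
\[
z_\nu=x,\qquad z_{q-1}=\phi^{h_i}_{a_q}(z_q)\ \ (1\le q\le\nu),\qquad \nu h_i\le(1+2\theta)2^i,
\]
whose flow lines lie in $O_i$ and which ends in $D_0:=\{0<W<2^{i-1}\}$. For $q=1,\dots,\nu$ define in turn the open \emph{patch}
\[
D_q:=\bigcup_{-\eta<s<h_i+\eta}\phi^s_{a_q}\big(B(z_q,\rho(s+\eta))\big)\ \ni z_q .
\]
Here $\eta\in\,]0,\theta h_i]$ and $\rho>0$ are so small that $\overline{D_q}$ is a compact subset of $O_i$, and that $\phi^s_{a_q}$ maps $\overline B(z_q,\rho(h_i+2\eta))$ into $D_{q-1}$ for $s\in[h_i,h_i+\eta]$.

A point $w\in\overline{D_q}\setminus D_{q-1}$ has the form $\phi^s_{a_q}(w')$, with $-\eta\le s<h_i$ and $|w'-z_q|\le\rho(s+\eta)$. Hence, with $\tau:=h_i-s\in\,]0,h_i+\eta]$,
\begin{equation}\label{patch}
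\phi^\sigma_{a_q}(w)\in D_q\ \text{ for }0<\sigma\le\tau,\qquad
\phi^\sigma_{a_q}(w)\in D_{q-1}\ \text{ for }\tau\le\sigma\le\tau+\eta .
\end{equation}

\smallskip\noindent\emph{Step 2 (the feedback).} For each $i$, keep finitely many chains whose last patches cover $K_i$. Give $D_q$ the \emph{label} $(i,q,a_q)$ and the \emph{level} $i$. Order $A$ arbitrarily and the labels lexicographically. Many patches may share a label, and there are at most $2m(1+2\theta)2^i/h_i$ labels of level $i$.

The patches form a locally finite cover of $\Omega$. Let $\lambda(x)$ be the least label of a patch containing $x$. The level of $x$ is the first entry of $\lambda(x)$, and we define $\mathbf a(x)$ to be the last entry. Notice that
\begin{equation}\label{level}
W(x)\le2^i\ \Longrightarrow\ x\text{ has level}\le i\ \Longrightarrow\ \dd(x)<\bar\Gamma(2^i).
\end{equation}
In particular, for every $q\ge1$, the points of $D_{q-1}$ have labels smaller than that of $D_q$.

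\smallskip\noindent\emph{Step 3 (Carath\'eodory solutions).} Given $x$, take a patch $D_q$ of least label whose closure contains $x$. No smaller label occurs near $x$. By \eqref{patch}, the flow line of $Fa_q$ from $x$ lies in $D_q$ for small positive times. It is therefore a solution.

Next let $y$ be any solution on $[t_0,t_1]$, and let $\lambda_*$ be the least value of $\lambda(y(\cdot))$. It is attained on a relatively open set of times. Let $t_*$ be one of them, with $y(t_*)$ in a patch $D_q$ of label $\lambda_*$. As long as the label equals $\lambda_*$, the curve $y$ is a flow line of $Fa_q$. By \eqref{patch}, this line can leave $D_q$ only after meeting a smaller label, which is impossible. So the label equals $\lambda_*$ on $[t_*,t_1]$.

It follows that $\lambda(y(\cdot))$ is nonincreasing along every solution, and this gives the claim on switchings. By \eqref{patch}, each label of level $i$ is held for a flow time at most $(1+2\theta)h_i$. Hence
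\begin{equation}\label{levelcost}
\int_{\{t:\ y(t)\text{ has level }i\}}(l+\eps_i)\,dt\le2m(1+2\theta)^22^i .
\end{equation}
If $2^{i-1}<W(x)\le2^i$, summing over the levels $\le i$ bounds the cost by $8m(1+2\theta)^2W(x)\le9mW(x)$. By \eqref{level}, $\dd(y)\le\bar\Gamma(2W(x))$. By \eqref{levelcost}, the time spent at level $i$ is at most $3m2^i/\eps_i$, which together with \eqref{level} gives Definition \ref{stab}(ii).

\smallskip\noindent\emph{Step 4 (sampling solutions).} Take $U=W$ and $\varphi=\bar\Gamma^{-1}/4$. Given $0<r<R$, put $v:=\varphi(r)$. Choose integers $i_0(r)\le0\le i_1(R)$, nondecreasing in $r$ and $R$ respectively, such that
\[
W\le v/2\ \text{ on }\{\dd\le\bar\Gamma(2^{i_0})\},\qquad 2^{i_1}\ge\max\Big\{2\varphi(R),\ \max_{\dd\le R}W\Big\}.
\]
Choose $\delta>0$ so small that the following holds for every constant control in $A$, used for a time at most $\delta$ from a point of $\{\dd\le\bar\Gamma(2^{i_1})\}$. The trajectory exists until it reaches $\T$, if it does; $W$ oscillates by at most $v/2$; and $\int(l+1)\,dt$ is at most the least $\eta$ used at the levels $i_0,\dots,i_1$. Set $\mathfrak d=(\delta,\dots,\delta)$.

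If a sampling step begins at a level in $[i_0,i_1]$, then by \eqref{patch} the label does not exceed its initial value during the step. If it begins at a level below $i_0$, then $W\le v$ during the step. By induction and \eqref{level}, after a sampling time at which $W\le w\le2^{i_1}$ we always have
\[
\dd(y)\le\bar\Gamma(2\max\{w,v\}).
\]
The choice $w=W(x)$ gives Definition \ref{samp}(i). If $W(y(\tau))\le v$, then $W\le2v$ on the whole step containing $\tau$, and the choice $w=2v$ gives (iii).

Before the time $\mathbf t$, all steps begin at levels $\ge i_0$. So the labels at the sampling times do not increase. Each is held for a flow time at most $\tau+\eta\le(1+2\theta)h_i$, because otherwise some sampling time would fall in the second interval of \eqref{patch}. Thus \eqref{levelcost} holds for the steps beginning at level $i$ before $\mathbf t$. This gives (ii), and bounds the cost on $[0,\mathbf t]$ by $9mW(x)$. So (iv) holds with $\Lambda\equiv1$, $\Psi(v_1,v_2)=9mv_1(1+e^{-v_2})$ and $u_i=2^{-i}$.
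\end{proof}

\section{Smooth repulsive feedbacks with regulated cost}\label{sec4}

In this section we assume (H3) and prove Theorem \ref{main}(ii). Until the last step, controls and feedbacks take values in $\R^m$.

\subsection{A potential for the cost and the overshoot}
Given a smooth function $g>0$ on $\Omega$ and $\chi\in\K$, define
\begin{gather*}
\ell(x,u):=\sum_{i=1}^m\big(u_i^+\,l(x,e_i)+u_i^-\,l(x,-e_i)\big)+g(x)|u|_1,\\
V(x):=\inf\Big\{\int\ell(y,u)\,dt+\sup_t\chi(\dd(y(t)))\ :\ (y,u)\text{ is a bang-bang ray from }x\Big\}.
\end{gather*}
The integral of $\ell$ is invariant under increasing reparametrizations, and $\ell(x,a)=l(x,a)+g(x)$ for $a\in A$.

\begin{lemma}\label{pot}
For every $c>1$ one can choose $g$ and $\chi$ so that $V$ is continuous and $\chi(\dd)\le V\le cW$. Moreover, for each compact $K\subset\Omega$ there is $C_K$ such that every bang-bang arc in $K$ satisfies
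\begin{equation}\label{lip}
\int_0^t\ell(y,u)\,ds+|V(y(t))-V(y(0))|\le C_K\,t .
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{finite} with a small $\theta$. Since $(O_i)$ is locally finite, we can choose $g\le\theta2^{i-1}/T_i$ on each $O_i$. Choose $\chi$ locally Lipschitz on $]0,+\infty[$, with $\chi(\bar\Gamma(2w))\le\theta w$ for all $w$. Concatenate the arcs of Lemma \ref{finite}. Each of them multiplies $W$ by less than $\theta$, so we obtain a ray showing that
\[
V\le\Big(\frac{1+2\theta}{1-\theta}+\theta\Big)W\le cW .
\]
The lower bound is clear. Putting a bang-bang arc, or its reverse, in front of a ray gives \eqref{lip}. Continuity follows from \eqref{lip} and Chow's theorem.
\end{proof}

We fix $g$ and $\chi$. The function $V$, extended by zero to $\partial\Omega$, is proper and positive definite.

\begin{definition}[Efficiency]
Let $P:\Omega\to\,]0,+\infty[$ be continuous and let $c\ge1$. An arc or ray is \emph{$(c,P)$-efficient} if
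\[
\int_t^{t'}\ell(y,u)\,ds+P(y(t'))\le c\,P(y(t))\qquad\text{for all }t\le t'.
\]
\end{definition}

The following facts are immediate from the definition and from continuity.
\begin{itemize}
\item[(E1)] The concatenation of a $(c,P)$-efficient arc and a $(c',P)$-efficient arc is $(cc',P)$-efficient.
\item[(E2)] Let an arc be $(c,P)$-efficient and let $c'>c$. Every arc sufficiently close to it, uniformly in $y$ and in $L^1$ in $u$, is $(c',P)$-efficient.
\item[(E3)] For each $c>1$ there is a continuous $\sigma>0$ on $\Omega$ such that every arc from $x$ with $\int|u|_1\le\sigma(x)$ stays in $B(x,\dd(x)/2)$ and is $(c,P)$-efficient.
\end{itemize}

\subsection{Regular arcs}
An arc is \emph{singular} if there is a nonzero solution $q$ of
\begin{equation}\label{adj}
\dot q=-\sum_iu_i\,Df_i(y)^{\top}q
\end{equation}
with $F(y)^\top q\equiv0$. Equivalently, the differential of the endpoint map at $u$ is not onto. An arc is \emph{totally regular} if none of its nontrivial subarcs is singular. For a smooth map $b:\R^n\to\R^m$ put
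\begin{equation}\label{ham}
H(x,p):=\tfrac12\,|F(x)^\top p+b(x)|^2-\tfrac12 .
\end{equation}
An \emph{extremal} is a solution $(y,p)$ of the Hamiltonian system of $H$ lying in $\{H=0\}$. With $u:=F(y)^\top p+b(y)$, it satisfies
\begin{equation}\label{ext}
|u|=1,\qquad\dot y=F(y)u,\qquad\dot p=-\sum_iu_i\big(Df_i(y)^\top p+\nabla b_i(y)\big).
\end{equation}
If $|b|\le1/2$, then $\langle p,\dot y\rangle=\langle u-b,u\rangle\ge1/2$.

\begin{lemma}\label{generic}
Let $N=3n+1$.
\begin{itemize}
\item[\rm(a)] For almost every polynomial $u:\R\to\R^m$ of degree $\le N$, all arcs with control $u$ are totally regular.
\item[\rm(b)] There is a smooth $b$ with $|b|\le1/2$ such that all extremals are totally regular.
\end{itemize}
\end{lemma}

\begin{proof}
The right-nested brackets $Z=[f_{i_1},[f_{i_2},\dots,f_{i_s}]]$ form a countable family that spans $\R^n$ at each point of $\Omega$. Put
\[
\beta_Z(x,q):=\big(\langle q,[f_i,Z](x)\rangle\big)_{i=1}^m .
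\]
Along \eqref{adj} we have $\frac d{dt}\langle q,Z(y)\rangle=\psi(t):=\langle u,\beta_Z(y,q)\rangle$. Consider a singular arc with smooth control. Let $s\ge1$ be the largest integer such that $q$ annihilates identically all these brackets of length $\le s$. For some $Z$ of length $s$ we then have $\psi\equiv0$, while $\beta:=\beta_Z(y(t_0),q(t_0))\ne0$ at some time $t_0$. It suffices to exclude this situation for each fixed $Z$.

(a) The vector $(\psi'(t_0),\dots,\psi^{(N)}(t_0))$ is a smooth function of the coefficients of $u$ and of the $2n+1$ variables $t_0,y(t_0),q(t_0)$. For $1\le j\le N$, the variation $\delta u=(t-t_0)^j\beta$ gives
\[
\delta\psi=|\beta|^2(t-t_0)^j+O(|t-t_0|^{j+1}).
\]
So this function is a submersion wherever $\beta\ne0$. Its zeros there form a manifold of codimension $N>2n+1$, whose projection on the space of coefficients is a null set.

(b) Take $b(x)=e^{-|x|^2}\pi(x)$, where $\pi$ ranges over the polynomials of degree $\le N$ for which $\sup|b|<1/2$. Let $t_0=0$. Now $(\psi'(0),\dots,\psi^{(N)}(0))$ is a smooth function of $\pi$ and of the $3n$ variables $y(0),p(0),q(0)$. As in (a), it is enough to check that it is a submersion at each point to be excluded.

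At such a point $\dot y(0)\ne0$. Let $\zeta$ be an affine function with $\zeta(y(t))=t+O(t^2)$, and consider the variation $\delta b=e^{-|x|^2}\zeta^j\beta$. Then $\delta b(y(t))=O(t^j)$. Since $\langle u(0),\beta\rangle=\psi(0)=0$, we also have
\[
\sum_iu_i\nabla\delta b_i=\langle u(t),\beta\rangle\,\nabla\big(e^{-|x|^2}\zeta^j\big)=O(t^j).
\]
By \eqref{ext} and \eqref{adj}, the variations $\delta y,\delta p,\delta q$ are $O(t^{j+1})$. Hence $\delta\psi=e^{-|y(0)|^2}|\beta|^2t^j+O(t^{j+1})$, as required.
\end{proof}

Call an arc or ray \emph{simple} if $u$ is smooth, $\dot y$ never vanishes, and $y$ is injective. Call it \emph{piecewise regular} if it is a locally finite concatenation of simple, totally regular arcs. Lemma \ref{generic}(a) has the following consequence.
\begin{itemize}
\item[(A)] A bang-bang arc from which the stationary intervals have been deleted can be approximated, as in (E2), by piecewise regular arcs with the same initial point.
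\end{itemize}
Indeed, replace each constant value of the control by a nearby generic polynomial, and subdivide.

We shall use \emph{flow boxes}. Let $(y,u)$ be a simple arc or ray, slightly extended beyond its endpoints in $\Omega$. It is an embedded curve. Extend its parameter $t$ to a tubular neighborhood, and put
\[
\kappa_y:=u(t)/\langle\nabla t,Fu(t)\rangle,\qquad X:=F\kappa_y .
\]
Then $Xt=1$ near the curve. The flow of $X$ from a slice $\{t=\text{const}\}$ gives coordinates $(t,z)\in\R\times\R^{n-1}$ near the curve, in which the curve is the axis $\{z=0\}$ and $X=\partial_t$. Under the control $\kappa_y+\sum_iv_i\,(e_i-(f_it)\kappa_y)$ the system becomes
\begin{equation}\label{box}
\dot t=1,\qquad\dot z=B(t,z)v,
\end{equation}
where the columns of $B$ are the $z$-components of the $f_i$.

Suppose that the curve is totally regular on an open interval $I$. Then no nonzero covector annihilates $B(t,0)$ on a subinterval of $I$. Indeed, extended by zero in the $t$ direction, it would annihilate the $f_i$ and be invariant under the flow of $X$, so it would solve \eqref{adj}. We draw two conclusions.
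\begin{itemize}
\item[(B1)] The map $v\mapsto\int B(t,0)v\,dt$ sends $C_c^\infty(I)$ onto $\R^{n-1}$. By the implicit function theorem, if $I$ is a relatively compact interval, every small $z$ can be steered to $0$ during $I$ by a small $v\in C_c^\infty(I)$.
\item[(B2)] For some $t_0\in I$, the columns of the matrices $\partial_t^jB(t_0,0)$, $j\ge0$, span $\R^{n-1}$.
\end{itemize}
For (B2), take $t_0$ where this span has maximal dimension. Near $t_0$ the span is a smooth bundle stable under differentiation. It is therefore constant, and so it is the whole space.

\subsection{Simple efficient rays}

\begin{lemma}\label{ray}
For all $x\in\Omega$ and $c>1$ there is a piecewise regular $(c,V)$-efficient ray from $x$.
\end{lemma}

\begin{proof}
Let $c_*:=c^{1/3}$, and take $\sigma$ from (E3) for $(c_*,V)$. Choose numbers $c_j>1$ with $\prod_jc_j\le c_*$, and put $x_0:=x$.

Given $x_j$, take a bang-bang ray from $x_j$, without stationary intervals, for which the functional defining $V$ is less than $c_jV(x_j)$. It lasts longer than $\sigma(x_j)$. Stop it at time $\sigma(x_j)/2$ and apply (A). We obtain a piecewise regular arc from $x_j$ to a point $x_{j+1}$, with
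\begin{equation}\label{step}
\int\ell+V(x_{j+1})<c_jV(x_j),\qquad\sigma(x_j)/3\le\int|u|_1\le\sigma(x_j).
\end{equation}
Concatenate these steps. By \eqref{step}, the total integral of $\ell$ and the values $V(x_j)$ are at most $c_*V(x)$. A step starting in a given compact subset of $\Omega$ costs at least a fixed amount. Hence $\dd(x_j)\to0$, and the concatenation is a ray.

Any subarc consists of a part of a step, some whole steps, and another part of a step. By (E3) and \eqref{step}, each of these three portions contributes a factor at most $c_*$ to the inequality defining efficiency.
\end{proof}

\begin{lemma}\label{smooth}
Consider a piecewise regular $(c,P)$-efficient ray, or arc with distinct endpoints, contained in an open set $O$. Let $c'>c$. Then $O$ contains a simple $(c',P)$-efficient ray with the same initial point, respectively arc with the same endpoints. In the case of a ray, it has totally regular subarcs arbitrarily close to its end.
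\end{lemma}

\begin{proof}
\emph{Step 1 (erasing loops).} The pieces $\gamma_1,\gamma_2,\dots$ form a locally finite family in $\Omega$. From the current point, follow the piece of largest index that contains it, until a piece of larger index or the final point is first met. Repeat this operation. The resulting curve is injective and piecewise regular. It is still $(c,P)$-efficient, since only closed loops have been deleted.

\smallskip\noindent\emph{Step 2 (rounding one corner).} Take a flow box of the outgoing piece, with the corner at $(0,0)$, and fix small times $0<t_1<t_2$. For small $\rho$, the set $Q:=[t_1,t_2]\times\overline B(0,\rho)$ meets the curve only along its axis. For small $\eps>0$ let
\[
h:=|z|^2/\eps^2-t,\qquad C:=\{h\le\lambda,\ t\le t_1\},
\]
where $\lambda\in\,]0,\eps[$ is a regular value of $h$ along the incoming piece. The set $C$ contains the corner in its interior, and it shrinks to the segment $[0,t_1]\times\{0\}$ as $\eps\to0$. So the curve first meets $C$ shortly before the corner, at a point where $h=\lambda$. There both the incoming velocity and $\partial_t$ strictly decrease $h$.

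From that point, pass from the incoming control to the feedback of the flow box, by a quick smooth convex interpolation. Keep this feedback until $t=t_1$. Along the new portion $h$ strictly decreases, so it is injective and lies in $C$. At its end $|z|=O(\eps)$. By (B1) we can continue inside $Q$ to $(t_2,0)$, with $t$ increasing, and rejoin the old curve smoothly. The part of the old curve that has been kept meets $C\cup Q$ only at the two junctions. Thus the new curve is injective.

\smallskip\noindent\emph{Step 3.} The modification in Step 2 can be confined to an arbitrarily small ball around the corner, and $\int\ell$ on the new portion can be made arbitrarily small. Round all corners, using disjoint, locally finite balls in $O$ which leave a subarc of each piece untouched. Let $m_j$ be the minimum of $P$ on the curve up to the $j$-th corner. We arrange that $\int\ell$ on the $j$-th new portion, and the oscillation of $P$ on the $j$-th ball, are at most $\eta2^{-j}m_j$. A subarc starting at $y(t)$ is affected only by corners with $m_j\le2P(y(t))$. Hence the efficiency constant increases by $O(\eta)$.
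\end{proof}

\subsection{Traps}

\begin{definition}[Trap]
A \emph{$(c,P)$-trap} is a pair $(G,\kappa)$ with the following properties. The set $G$ is a relatively closed, smooth, $n$-dimensional submanifold with boundary of $\Omega$, possibly empty. The map $\kappa:G\to\R^m$ is smooth. The field $F\kappa$ never vanishes and points strictly inwards along $\partial G$. Finally, every arc in $G$ with $u=\kappa(y)$ is $(c,P)$-efficient.
\end{definition}

To put a trap around a ray, we must keep an open set of trajectories inside a neighborhood that narrows at an uncontrolled rate. The next lemma serves this purpose. Its point is that $\rho$ does not depend on $\rho'$.

\begin{lemma}\label{contr}
Let $B(t,z)$ be smooth near $(0,0)$, and let the columns of $\partial_t^jB(0,0)$, $0\le j\le N$, span $\R^{n-1}$. For every small $\eta>0$ there is $\rho\in\,]0,\eta]$ with the following property. For each $\rho'>0$ there is a smooth matrix function $K(t)$, compactly supported in $]0,\eta[$, such that every solution of $\dot z=B(t,z)K(t)z$ with $|z(0)|\le\rho$ satisfies
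\[
|z|\le\eta\ \text{ and }\ |Kz|\le\eta\ \text{ on }[0,\eta],\qquad|z(\eta)|\le\rho'.
\]
\end{lemma}

\begin{proof}
Put $B_0(t):=B(t,0)$ and $M:=2N+1$. Fix a nonzero bump function $\omega\in C_c^\infty(]0,1[)$ with $0\le\omega\le1$. On an interval $[s,s+\tau]\subset[0,\eta]$ define
\[
\omega_*(t):=\omega\Big(\frac{t-s}\tau\Big),\qquad Q(t):=\int_s^t\omega_*B_0B_0^\top,\qquad\bar Q:=Q(s+\tau).
\]
For a unit vector $q$, the function $\sigma\mapsto q^\top B_0(s+\tau\sigma)$ is within $O(\tau^{N+1})$ of a polynomial of degree $\le N$ having a coefficient of size at least $\tau^N/C$. Here and below $C$ is independent of $s,\tau,q$. Since all norms on these polynomials are equivalent, $\bar Q\ge C^{-1}\tau^MI$ if $\eta$ is small.

Let $R(t):=2\bar Q-Q(t)$, so that $\bar Q\le R\le2\bar Q$. Set $K:=-\omega_*B_0^\top R^{-1}$ and $w:=R^{-1}z$. Then $|z|+|Kz|\le C|w|$, and
\[
\dot w=-\omega_*R^{-1}\big(B(t,z)-B_0(t)\big)B_0^\top w,\qquad\text{so}\qquad|\dot w|\le C\tau^{-M}|w|^2
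\]
as long as $|z|\le\eta$. Suppose that $|z(s)|\le\eps\tau^{3M}$, with $\eps$ small. Then $|w(s)|\le C\tau^{-M}|z(s)|\le C\eps\tau^{2M}$. Consequently, on the whole interval, $|w|\le2|w(s)|$ and $|z|+|Kz|\le\eta$. Moreover
\[
|w(s+\tau)-w(s)|\le C\tau^{-3M}|z(s)|^2\le C\eps|z(s)|.
\]
Since $z(s)=2\bar Qw(s)$ and $z(s+\tau)=\bar Qw(s+\tau)$, we get $|z(s+\tau)|\le\frac34|z(s)|$ for small $\eps$.

Now take consecutive intervals of lengths $\tau_i=\tau_0(3/4)^{i/(3M)}$, with $\sum\tau_i<\eta$, and put $\rho:=\min\{\eta,\eps\tau_0^{3M}\}$. The estimate applies on each interval in turn. Use as many of them as $\rho'$ requires.
\end{proof}

\begin{lemma}\label{funnel}
Let a simple $(c,P)$-efficient ray lie in an open set $O$ and have totally regular subarcs arbitrarily close to its end. For every $c'>c$ there is a $(c',P)$-trap in $O$ containing its initial point.
\end{lemma}

\begin{proof}
Parametrize the ray on $[0,+\infty[$ and take a flow box. Let $c_1:=\min\{2,\sqrt{c'/c}\}$. Choose a decreasing function $r(t)>0$ with the following properties. The region $\{t\ge0,\ |z|\le r(t)\}$ lies in the flow box and in $O$. For $|z|,|v|\le r(t)$, the values of $\dd$, $P$ and $\ell$ associated with \eqref{box} are within a factor $c_1$ of their values at $z=0$, $v=0$. Every solution of \eqref{box} obeying these bounds is then $(c',P)$-efficient.

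By (B2), there are times $0<t_1<t_2<\dots\to+\infty$ at which Lemma \ref{contr} applies. Use it at $t_j$ with $\eta_j\le\min\{r(t_{j+1}),t_{j+1}-t_j\}$, and let $\rho_j$ be the resulting radius. Once all the $\rho_j$ are fixed, choose $K$ on $[t_j,t_j+\eta_j]$ for $\rho'=\rho_{j+1}$. Put $K=0$ elsewhere.

With $v=K(t)z$, all solutions with $|z(0)|<\rho_1$ exist for $t\ge0$ and satisfy $|z|,|v|\le r(t)$. In the coordinates $(t,\zeta)$, where $\zeta=z(0)$, the closed-loop field is $\partial_t$. It points strictly into
\[
G:=\{t\ge0,\ |\zeta|^2\le\rho_1^2(1-e^{-t})\}.
\]
This set has smooth boundary. It is closed in $\Omega$, because $\dd\to0$ on it as $t\to+\infty$.
\end{proof}

\begin{lemma}\label{glue}
Let $(G,\kappa)$ be a $(c,P)$-trap and let $c'>c$. Let $\kappa_1$ be smooth near $\partial G$, with $F\kappa_1$ pointing strictly inwards along $\partial G$. Then there is a smooth cut-off $\omega:G\to[0,1]$, equal to $1$ near $\partial G$, such that $(G,\kappa+\omega(\kappa_1-\kappa))$ is a $(c',P)$-trap.
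\end{lemma}

\begin{proof}
Let $X:=F\kappa$. Its trajectories in $G$ do not meet $\partial G$ at positive times. So $(s,w)\mapsto e^{sX}w$, with $s\ge0$ and $w\in\partial G$, gives coordinates on a relatively open subset of $G$, in which $X=\partial_s$.

Take two locally finite covers of $\partial G$ by compact sets $Y_j\subset\inte Y_j'$. On $[0,\eta_j]\times Y_j'$, with $\eta_j$ small, every convex combination of $X$ and $F\kappa_1$ has bounded speed and increases $s$ at a rate bounded below. Decrease $\eta_j$ further. Then every trajectory of such a combination starting in $[0,\eta_j]\times Y_j$ reaches $s=\eta_j$ while $w\in Y_j'$, along a $(c'/c,P)$-efficient arc.

Choose a continuous $\eta>0$ on $\partial G$ with $\eta\le\eta_j$ on $Y'_j$. Let $\omega$ be supported in the collar $\{s<\eta(w)\}$. The complement of the collar in $G$ is forward invariant under $X$, and the feedback is unchanged there. Each new trajectory enters this complement along a $(c'/c,P)$-efficient arc. We conclude by (E1).
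\end{proof}

\begin{lemma}\label{attach}
Let $(G,\kappa)$ be a $(c,P)$-trap. Let a simple $(c',P)$-efficient arc $y$, contained in an open set $O$, join a point $x\notin G$ to $G$. For every $c''>cc'$ there is a $(c'',P)$-trap that contains $G\cup\{x\}$ and coincides with $(G,\kappa)$ outside $O$.
\end{lemma}

\begin{proof}
Stop $y$ at its first point $w$ in $G$. Each of the next two operations increases the constant of the trap by an arbitrarily small amount.

First we make the intersection transversal. Extend $\kappa$ smoothly near $w$, and write $G=\{h\le0\}$ there, with $(F\kappa)h=-1$. Let $\omega\ge0$ be a bump function with $\omega(w)>0$ and with small support in $O\setminus\{x\}$. Replace $G$ locally by $\{h\le\eps\omega\}$. For small $\eps$ this is a trap, by (E1) and (E3). If $\eps$ is a regular value of $h/\omega$ along $y$, the arc first meets the new trap transversally, at a point $w_1=y(t_1)$.

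Next take a flow box of $y$. The field $F\kappa_y$ points strictly inwards near $w_1$. Apply Lemma \ref{glue} to $\kappa_1=\kappa+\omega_1(\kappa_y-\kappa)$, where $\omega_1$ is a cut-off with small support, equal to $1$ near $w_1$. We may thus assume that $\kappa=\kappa_y$ near $w_1$.

In a thin flow box around $y([0,t_1])$, the trap is now the set $\{t\ge\tau(z)\}$, with $\tau$ smooth and $\tau(0)=t_1$. Replace it there by
\[
\{t\ge(1-\omega_2(z))\,\tau(z)\},
\]
where $0\le\omega_2\le1$, $\omega_2(0)=1$, and $\omega_2$ has small support. Use $\kappa_y$ on the added part. The new boundary is a smooth graph, so $\partial_t$ points strictly inwards, and the new set contains $x$. The added points flow into the old trap along arcs close to subarcs of $y$. We conclude by (E1) and (E2).
\end{proof}

\begin{proposition}\label{dense}
Let $c>1$, and let $\sigma>0$ be continuous on $\Omega$. There is a $(c,V)$-trap $(G,\kappa)$ such that every $x\in\Omega$ is joined to $G$ by a bang-bang arc of duration less than $\sigma(x)$.
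\end{proposition}

\begin{proof}
Put $S_j:=\{2^{j-1}\le V\le2^j\}$ for $j\in\Z$. For $j\ge1$, let $C_j>0$ be the constant in \eqref{lip} for the set $\{2^{j-3}\le V\le2^{j+2}\}$. Choose $\delta_j\in\,]0,2^{j-4}]$ with
\[
\prod_{j\ge1}(1+2^{3-j}\delta_j)<\sqrt c .
\]
By Chow's theorem and compactness, there are finite sets $N_j\subset S_j$ such that each point of $S_j$ is joined to $N_j$ by a bang-bang arc of duration less than $\min_{S_j}\sigma$. For $j\ge0$ we require this duration to be less than $\delta_{j+1}/C_{j+1}$ as well.

We start from the empty trap and add the points of the sets $N_j$ one at a time, skipping those already in the trap. Apart from the factors $1+2^{3-j}\delta_j$ found below, each addition will multiply the constant by a factor arbitrarily close to $1$. We choose these factors with product less than $\sqrt c$.

\smallskip\noindent\emph{Step 1 (the points of $N_0,N_{-1},\dots$).} Let $x\in N_j$. Lemmas \ref{ray} and \ref{smooth} give a simple ray from $x$ whose efficiency constant for $V$ is close to $1$. It lies in $O:=\{V<2^{j+1}\}$. If it meets the current trap, apply Lemma \ref{attach}. Otherwise apply Lemma \ref{funnel} in the part of $O$ outside the trap, and take the disjoint union.

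Each compact subset of $\Omega$ is affected by finitely many of these operations. Since arcs are compact, the limit is a trap. It contains $N_j$ for all $j\le0$.

\smallskip\noindent\emph{Step 2 (the points of $N_1,N_2,\dots$).} Here we cannot use whole rays, since they would accumulate in compact sets. Let $j\ge1$, and let $G$ be the trap obtained before treating $N_j$, so that $N_{j-1}\subset G$. Let $\rho(x)$ be the infimum of the durations of bang-bang arcs from $x$ to $\inte G$. By Chow's theorem, $\rho=0$ on $G$, and
\[
P:=V+\min\{C_j\rho,\ \delta_j\}
\]
is continuous. As $P=V$ on $G$, the trap has the same constant for $P$ as for $V$. We keep $P$ fixed while treating $N_j$.

We claim that each $x\in N_j\setminus G$ is joined to $\inte G$, inside $O:=\{2^{j-3}<V<2^{j+2}\}$, by a piecewise regular arc whose efficiency constant for $P$ is arbitrarily close to $1$.

First follow a ray given by Lemma \ref{ray}, until $C_j\rho\le\delta_j$ holds for the first time. This happens at the latest when the ray meets $S_{j-1}$. So this portion lies in $\{2^{j-1}\le V\le2^{j+1}\}$. If it is nontrivial, then $P=V+\delta_j$ on it, and it is as efficient for $P$ as for $V$.

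Then follow a bang-bang arc $y$ to $\inte G$ of duration less than $\rho(y(0))+\eta$, where $0<\eta\le\delta_j/C_j$. By \eqref{lip}, $V$ changes by at most $2\delta_j\le2^{j-3}$, so the arc stays in $O$. For $t\le t'$ we have
\[
\rho(y(t'))\le\rho(y(t))-(t'-t)+\eta,\qquad C_j\rho(y(t))\le\delta_j+C_j\eta .
\]
Together with \eqref{lip}, this gives
\[
\int_t^{t'}\ell+P(y(t'))\le V(y(t))+C_j\rho(y(t))+C_j\eta\le P(y(t))+2C_j\eta .
\]
The claim follows from (A), (E1) and (E2), by taking $\eta$ small.

By Lemmas \ref{smooth} and \ref{attach}, we can add all points of $N_j$, changing the trap only in $O$ and increasing its constant for $P$ arbitrarily little. On the resulting trap we have $V\le P\le(1+2^{3-j}\delta_j)V$, since $P=V$ on $G$ and the added points lie in $O$. So, on returning to $V$, the constant is multiplied by at most $1+2^{3-j}\delta_j$.

Again each compact subset of $\Omega$ is affected finitely many times. The limit is a $(c,V)$-trap containing every $N_j$.
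\end{proof}

\subsection{The feedback outside the trap}

\begin{proposition}\label{fill}
For every $c>1$ there are a Borel map $\kappa:\Omega\to\R^m$ and a relatively closed set $\Sigma\subset\Omega$, of Hausdorff dimension at most $n-1$, with the following properties. The map $\kappa$ is smooth off $\Sigma$, and $|\kappa|$, $1/|\kappa|$ are locally bounded. The equation $\dot y=F(y)\kappa(y)$ has a Carath\'eodory solution from every point. Every solution is $(c^3,V)$-efficient on compact intervals and avoids $\Sigma$ at all positive times.
\end{proposition}

\begin{proof}
Take $\sigma$ from (E3) for $(c,V)$. Let $(G,\kappa_0)$ be given by Proposition \ref{dense} for the function $\sigma/(6\sqrt m)$, and let $b$ be given by Lemma \ref{generic}(b). Define
\[
L(x,u):=\tfrac12(1+|u|^2)-\langle b(x),u\rangle .
\]
Let $J(x)$ be the infimum of the \emph{action} $\int L$ over all arcs from $x$ to $G$, with free final time.

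\smallskip\noindent\emph{Step 1 (minimizers).} We have $L\ge1/4$, and $L\le3/2$ when $|u|=1$. Moreover
\[
L\ge|u|-\langle b,u\rangle\ge|u|_1/(2\sqrt m),
\]
with equality in the first inequality exactly when $|u|=1$. Hence $J(x)<\sigma(x)/(4\sqrt m)$. By (E3), nearly minimizing arcs from $x$ stay in $B(x,\dd(x)/2)$ and are $(c,V)$-efficient.

The integral of $|u|-\langle b,u\rangle$ does not depend on the parametrization. So we may restrict to $|u|\le1$ and obtain a minimizer from Filippov's theorem, and every minimizer has $|u|=1$ a.e. The function $J$ is continuous by Chow's theorem.

Let $\nu$ be the inner unit normal to $\partial G$. Apply the maximum principle to a minimizer from $x\notin G$, ending at $w\in\partial G$. The final covector is a multiple $\lambda\nu(w)$. The abnormal case would give $F(w)^\top\nu(w)=0$, which is impossible because $F\kappa_0$ is transversal to $\partial G$. So the minimizer is an extremal of \eqref{ham}. Since $\langle p,\dot y\rangle>0$, we have $\lambda>0$. Thus $\lambda=\lambda(w)$ is the unique positive root of $|\lambda F(w)^\top\nu(w)+b(w)|=1$, and it is smooth in $w$.

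For $\xi=(\tau,w)\in\R\times\partial G$, let $(E(\xi),\pp(\xi))$ be obtained by following the Hamiltonian flow backwards from $(w,\lambda(w)\nu(w))$ for a time $\tau$. Let $\mathcal A(\xi)$ be the action of this extremal. These maps are smooth on an open subset of $\R\times\partial G$. The extremals cross $\partial G$ transversally, so $dE$ is invertible at $\tau=0$. Consequently $(E,\pp)$ is an immersion everywhere.

Call $\xi$ \emph{minimizing} if $\tau\ge0$ and $\mathcal A(\xi)=J(E(\xi))$. Every point of $\Omega\setminus\inte G$ has a minimizing parameter. Moreover, the minimizing parameters of the points of a compact set form a compact set. Indeed, the corresponding arcs have bounded durations and stay in a compact subset of $\Omega$, the covectors are bounded by \eqref{ext}, and $J$ is continuous.

\smallskip\noindent\emph{Step 2 (a comparison function).} Fix $\xi_0$ with $\tau_0>0$. For $\xi$ near $\xi_0$ and $x$ near $E(\xi_0)$, apply from $x$ the control of the extremal $\xi$, until the time near $\tau_0$ at which $\partial G$ is crossed. Let $\mathcal C(\xi,x)$ be the resulting action. It is smooth, $J(x)\le\mathcal C(\xi,x)$, and $\mathcal C(\xi,E(\xi))=\mathcal A(\xi)$.

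Along an extremal we have $L=\langle p,\dot y\rangle$, and every variation satisfies $\frac d{dt}\langle p,\delta y\rangle=\delta L$. The final covector annihilates the tangent space to $\partial G$. Therefore
\begin{equation}\label{first}
\partial_\xi\mathcal C(\xi,E(\xi))=0,\qquad\partial_x\mathcal C(\xi,E(\xi))=-\pp(\xi).
\end{equation}
In particular $d\mathcal A=-\langle\pp,dE\rangle$.

\smallskip\noindent\emph{Step 3 (the singular set).} Let $\mathcal R$ be the set of points of $\Omega\setminus\inte G$ that have a unique minimizing parameter, at which $dE$ is invertible. It contains $\partial G$. By the compactness in Step 1 and the inverse function theorem, $\mathcal R$ is relatively open in $\Omega\setminus\inte G$, and the minimizing parameter is smooth on $\mathcal R$ up to $\partial G$. Thus
\[
\Sigma:=\Omega\setminus(\mathcal R\cup G)
\]
is relatively closed in $\Omega$.

Let $x\in\Sigma$ be a regular value of $E$. Then $x$ has two different minimizing parameters, which extend to local inverses $\xi_1(\cdot),\xi_2(\cdot)$ of $E$. Their covectors at $x$ differ, since an extremal is determined by its initial covector. The function $\mathcal A\circ\xi_1-\mathcal A\circ\xi_2$ vanishes at $x$ and, by \eqref{first}, has nonzero gradient there. Countably many local inverses suffice, so these points lie on countably many hypersurfaces. By the Sard--Federer theorem, $\Sigma$ has dimension at most $n-1$.

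\smallskip\noindent\emph{Step 4 (minimizers lie in $\mathcal R$ at positive times).} Let a minimizer from $x_1$ pass through $x\notin G$ at a positive time. Let $\xi$ be the parameter of its remaining part. Its initial part, from $x_1$ to $x$, is not singular, by the choice of $b$.

Suppose that $\xi'$ is also minimizing for $x$. The initial part followed by the extremal $\xi'$ is a minimizer, hence an extremal. So the initial part carries two solutions $p$ of \eqref{ext} with the same $y$ and $u$. Their difference $q$ solves \eqref{adj} and satisfies $F^\top q=0$. Hence $q=0$ and $\xi'=\xi$.

Since the initial part is not singular, it belongs to a smooth family of arcs from $x_1$ to the points $x'$ near $x$. Let $\mathcal B(x')$ be their action. The function
\[
(\xi',x')\mapsto\mathcal B(x')+\mathcal C(\xi',x')
\]
is at least $J(x_1)$, with equality at $(\xi,x)$. So its Hessian there is positive semidefinite. Let $dE(\xi)\zeta=0$. Differentiating \eqref{first} gives
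\[
\mathcal C_{\xi\xi}\,\zeta=0,\qquad\mathcal C_{x\xi}\,\zeta=-d\pp(\xi)\zeta .
\]
By the first identity the Hessian form vanishes on $(\zeta,0)$, so this vector is in its kernel. By the second, $d\pp(\xi)\zeta=0$. As $(E,\pp)$ is an immersion, $\zeta=0$. Hence $x\in\mathcal R$.

\smallskip\noindent\emph{Step 5 (the feedback).} For $x\notin\inte G$, let $\xi(x)$ be the minimizing parameter whose covector is lexicographically least, and put
\[
\kappa(x):=F(x)^\top\pp(\xi(x))+b(x).
\]
This map is Borel, has norm one, and is smooth on $\mathcal R$. Along $\partial G$ the field $F\kappa$ points strictly inwards. Extend $\kappa$ smoothly across $\partial G$ and apply Lemma \ref{glue}. We obtain a feedback $\kappa$ on $\Omega$, smooth off $\Sigma$, such that $(G,\kappa)$ is a $(c^2,V)$-trap. Solutions starting in $G$ are classical and remain in $G$. By Step 4, every minimizer is a solution. So solutions start from every point.

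Finally, let $y$ be any solution in $\Omega\setminus G$. The function $J\circ y$ is Lipschitz, since $|\kappa|=1$ and arcs are reversible. Fix a time $t$ at which $y$ satisfies the equation and $J\circ y$ is differentiable, and let $\xi=\xi(y(t))$. The function $\mathcal C(\xi,y(\cdot))$ touches $J\circ y$ from above at $t$. By \eqref{first},
\[
\frac d{dt}J(y(t))=-\langle\pp(\xi),F\kappa\rangle=-L(y,\kappa(y)).
\]
Thus every initial piece of $y$ is an initial piece of a minimizer. It is $(c,V)$-efficient by Step 1, and it avoids $\Sigma$ at positive times by Step 4. We conclude by (E1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(ii)}]
Choose $c>1$ with $c^5\le1+\theta$, and apply Lemma \ref{pot} and Proposition \ref{fill}. For a smooth function $\eta>0$ on $\Omega$, put
\[
\gamma_{\pm e_i}:=\tfrac12\Big(\sqrt{\kappa_i^2+\eta^2|\kappa|^2}\pm\kappa_i\Big),\qquad\mu_a:=\gamma_a\Big/\sum_{a'\in A}\gamma_{a'} .
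\]
Then $\sum_a\gamma_aa=\kappa$ and $0<\gamma_{\pm e_i}\le\kappa_i^\pm+\eta|\kappa|/2$. Since $\ell(x,\kappa)\ge g(x)|\kappa|$, we can choose $\eta$ so that $\sum_a\gamma_a\ell(x,a)\le c\,\ell(x,\kappa)$ on $\Omega$.

The solutions for $\mu$ are the solutions for $\kappa$, up to locally bi-Lipschitz changes of time. So they start from every point, $\mu$ is smooth repulsive, and for $t\le t'$
\[
\int_t^{t'}\Big(\sum_a\mu_a(y)\,l(y,a)+g(y)\Big)ds+V(y(t'))\le c^4V(y(t)).
\]
The cost from $x$ is therefore at most $c^4V(x)\le(1+\theta)W(x)$.

Since $\chi(\dd)\le V\le cW$, there is $\Gamma_1\in\K$ with $\dd(y(t'))\le\Gamma_1(\dd(y(t)))$ for $t\le t'$. Let $\dd(x)\le R$. The function $g$ has a positive lower bound on the compact set $\{\Gamma_1^{-1}(r)\le\dd\le\Gamma_1(R)\}$. So the solution spends there a time bounded in terms of $R$ and $r$. Once it has met $\{\dd\le\Gamma_1^{-1}(r)\}$, it stays in $\{\dd\le r\}$. This proves all the requirements of Definition \ref{stab}.
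\end{proof}

\section{Comparing the notions of stabilizability with regulated cost}\label{sec5}

\begin{theorem}\label{equiv}
Assume {\rm(H1), (H2)}. The following properties of \eqref{sys}, each understood with regulated cost, are equivalent:
\begin{itemize}
\item[\rm(a)] degree-$k$ sample stabilizability;
\item[\rm(b)] global asymptotic controllability;
\item[\rm(c)] practical controllability;
\item[\rm(d)] stabilizability by an $A$-valued feedback, as in Definition \ref{stab}.
\end{itemize}
Under {\rm(H3)}, they are also equivalent to
\begin{itemize}
\item[\rm(e)] stabilizability by a smooth repulsive relaxed feedback.
\end{itemize}
\end{theorem}

\begin{proof}
Theorem \ref{fmr} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is clear. By Theorem \ref{main}, (c) implies (a), (d) and, under (H3), (e). Assume (d) or (e). Follow a solution until $\dd<r$, and apply the relaxation theorem to the state and the cost on this compact interval. This gives (c), with $2\Gamma$ and $2W$.
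\end{proof}

Let $v(x)$ be the infimum of $\int l$ over all rays from $x$ with $A$-valued control, and put $v=0$ on $\partial\Omega$.

\begin{corollary}\label{opt}
Assume {\rm(H1)--(H3)}, and let $v$ be continuous, proper and positive definite. For every $\theta>0$, some smooth repulsive relaxed feedback stabilizes \eqref{sys} with $(1+\theta)v$-regulated cost. This applies to the minimum time problem $l\equiv1$ whenever the $f_i$ are smooth, bounded and bracket generating on $\R^n$.
\end{corollary}

\begin{proof}
Let $c>1$. A ray from $x$ of cost less than $cv(x)$ stays in $\{v\le cv(x)\}$. So the system is practically controllable with $cv$-regulated cost, and Theorem \ref{main}(ii) applies. In the minimum time problem, $v$ is finite and continuous up to $\partial\Omega$ by Chow's theorem, and $v\ge\dd/\max_i\sup|f_i|$.
\end{proof}

In general $\Sigma$ cannot be empty, by Brockett's obstruction \cite{Br}. The last example shows that (H3) cannot be dropped from Theorem \ref{main}(ii), whatever loss in the cost bound is allowed, and that the cost alone may be responsible.

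\begin{example}\label{ex}
Let $n=m=2$ and $\T=\{0\}$, and write $x=e^s(\cos\vartheta,\sin\vartheta)$. Take smooth $1$-periodic functions $\beta,\omega\ge0$. We require that $\beta$ vanish exactly on $\Z+[-\frac18,\frac18]$, that $\omega$ vanish on $\Z+[-\frac14,\frac14]$, and that $\omega(\frac12)=1$. Put
\begin{gather*}
f_1:=e^{-1/|x|^2}\partial_s,\qquad f_2:=e^{-1/|x|^2}\beta(s)\,\partial_\vartheta,\qquad h:=\omega(s)\,\frac{1+\cos\vartheta}2,\\
l(x,a):=\langle\nabla h,Fa\rangle^++\langle\nabla s,Fa\rangle^+ .
\end{gather*}
The fields extend smoothly to $\R^2$, and (H1), (H2) hold. The constant feedback $-e_1$ is smooth and stabilizing.

Moreover, every point can be steered towards $0$ at zero cost, with $|x|$ nonincreasing. If $\beta(s)=0$, first decrease $s$ until $\beta>0$, staying where $\omega=0$. Then rotate by the shorter way to $\vartheta=\pi$. Finally let $s\to-\infty$. So properties (a)--(d) of Theorem \ref{equiv} hold.

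Suppose that a smooth repulsive feedback stabilizes the system with $W$-regulated cost, for some $W$. Choose $j\in\Z$ with $W<\frac1{16}$ on $\{s\le j+1\}$. The cost of a solution is at least the increase of $s$, and at least the increase of $h$, along it. Hence a solution from $(j+\frac1{16},\vartheta)$ stays in $\{s<j+\frac18\}$. It moves radially until it reaches $(j,\vartheta)$, which happens at a positive time. Thus the circle $\{s=j\}$, and all solutions issuing from it, avoid $\Sigma$.

Multiply the closed-loop field on $\Omega\setminus\Sigma$ by a positive smooth function that makes it complete. By Definition \ref{stab}(i) and compactness, its flow deforms the circle into a loop in an arbitrarily small disc around $0$. The winding number around the point $(s,\vartheta)=(j-\frac12,0)$ changes from $1$ to $0$. So some solution from the circle passes through this point. Along it $h$ increases from $0$ to $1$, and the cost is at least $1$. This contradicts $W<\frac1{16}$.
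\end{example}

\end{document}
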